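\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{On the representation of linear group equivariant operators\\ via permutant measures: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group equivariant non-expansive operators (GENEOs) are used in machine learning to process data in a way that respects their symmetries. Bocchi, Botteghi, Brasini, Frosini and Quercioli showed that, for a transitive group on a finite domain, every linear equivariant operator is a weighted sum of permutations. The weights can be chosen invariant under conjugation, with total variation equal to the norm of the operator, and this characterizes the linear GENEOs. Their proof depends on the Birkhoff--von Neumann decomposition. In this paper we give a short proof of the full theorem, in which the weights are defined by one explicit formula. The formula only requires that each orbit of the group on ordered pairs contain the graph of a permutation, and we derive this from transitivity by a single exchange step. No result on stochastic matrices or matchings is assumed.
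\end{abstract}

\section*{Introduction}

When data are described by functions on a set $X$, their symmetries often form a group $G$ of permutations of $X$, and it is reasonable to process the data with operators that commute with $G$. These are the group equivariant operators (GEOs). The ones that do not increase distances (GENEOs) were proposed in~\cite{BFGQ} as building blocks for machine learning. To use them, one needs a way of producing them.

One way is to choose real weights $\mu(h)$ on the permutations $h$ of $X$ and to send a function $\varphi$ to $\sum_h\mu(h)\,\varphi h^{-1}$. This operator is equivariant if $\mu$ is invariant under conjugation by $G$, in which case $\mu$ is called a \emph{permutant measure}. Bocchi, Botteghi, Brasini, Frosini and Quercioli~\cite{BBBFQ} introduced this concept and proved a converse: if $X$ is finite and $G$ is transitive, then every linear GEO $F$ is obtained in this way, with $\sum_h|\mu(h)|$ equal to the norm of $F$. It is the equality of norms that gives a description of all linear GENEOs.

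The proof in~\cite{BBBFQ} splits the matrix of $F$ into its positive and negative parts, shows that each part has constant row and column sums, and applies the Birkhoff--von Neumann theorem to both. The resulting coefficients need not be invariant, so they are averaged over conjugation orbits, and a further argument recovers the norm. Conti, Frosini and Quercioli~\cite{CFQ} have recently treated operators between two different domains, using the generalized permutant measures of~\cite{AFF}, and have described the linear GENEOs as a convex polytope. Their proof follows the same plan, with row-stochastic matrices. Their measures are carried by arbitrary maps, so their theorem does not give a representation by permutations. We know of no other proof of the theorem of~\cite{BBBFQ}.

In this paper we write the measure down directly. To each orbit $O$ of $G$ on $X\times X$ we attach the set $H_O$ of permutations whose graph lies in $O$. We add up the matrix entries of $F$ on $O$, divide by $|X|$, and spread this mass uniformly on $H_O$. The resulting measure is invariant by construction, and the representation and the equality of norms take one line of computation each. The only real point is that $H_O$ is not empty, and we prove this in a few lines from transitivity and the pigeonhole principle. Thus the splitting into two parts, the stochastic matrices and the averaging all disappear. So does the Birkhoff--von Neumann theorem, together with the marriage theorem and the induction by which it is usually proved.

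Several of our ingredients are classical. The description of equivariant matrices by orbits on pairs can be found in~\cite[\S 28]{Wie}, and is known in machine learning as parameter sharing~\cite{RSP}. The statement $H_O\neq\emptyset$ is a special case of K\H{o}nig's theorem on regular bipartite graphs~\cite{Kon}; see~\cite{IP} for the related description of vertex-transitive digraphs by permutations. Our proof of it combines two known ideas. The first is to move a maximum matching by automorphisms, as is done for vertex-transitive graphs in~\cite[Section 3.5]{GR}. The second is that every edge of a bipartite graph has an end covered by all maximum matchings, which is the key step in~\cite{deC}. We obtain the latter without alternating paths, by an exchange in the spirit of the Mendelsohn--Dulmage theorem~\cite{MD}. Our contribution is the resulting proof of the representation theorem, with its explicit measure. The proof does not rely on any of the works just cited.

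The paper is organized as follows. Section~\ref{setting} contains the definitions and their immediate consequences. Section~\ref{geo} proves the representation theorem for linear GEOs (Theorems~\ref{main} and~\ref{iff}), and Section~\ref{geneo} deduces the one for GENEOs (Theorem~\ref{main2}). Section~\ref{examples} applies the formula in two examples, and Section~\ref{discussion} collects some final comments.

\section{Mathematical setting}\label{setting}

Throughout the paper, $X$ is a finite set with $n\ge1$ elements, $\Aut(X)$ is the group of its permutations, and $G$ is a subgroup of $\Aut(X)$. Composition is written as juxtaposition. The space $\R^X$ of real functions on $X$ carries the norm $\|\varphi\|_\infty:=\max_x|\varphi(x)|$, and $\one_x$ is the indicator function of the point $x$. For a linear map $F\colon\R^X\to\R^X$ we write
\[
\|F\|:=\max_{\varphi\neq0}\frac{\|F(\varphi)\|_\infty}{\|\varphi\|_\infty}.
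\]

\subsection{Group equivariant operators}

\begin{defn}
A map $F\colon\R^X\to\R^X$ is a \emph{GEO} if $F(\varphi g)=F(\varphi)g$ whenever $\varphi\in\R^X$ and $g\in G$. It is a \emph{GENEO} if, in addition, $\|F(\varphi)-F(\psi)\|_\infty\le\|\varphi-\psi\|_\infty$ for all $\varphi,\psi\in\R^X$.
\end{defn}

The group $G$ acts on $X\times X$ by $g(x,y):=(g(x),g(y))$. The orbits of this action are called \emph{orbitals}. We record the matrix entries of a linear map $F$ as the function $k_F(x,y):=F(\one_x)(y)$ on $X\times X$. It determines $F$, because
\begin{equation}\label{matrix}
F(\varphi)(y)=\sum_{x\in X}\varphi(x)\,k_F(x,y).
\end{equation}

\begin{prop}\label{entries}
If $F$ is a linear GEO, then $k_F$ is constant on each orbital, and $\sum_x|k_F(x,y)|\le\|F\|$ for every $y\in X$.
\end{prop}

\begin{proof}
For $g\in G$ we have $\one_{g(x)}g=\one_x$, so $F(\one_{g(x)})(g(y))=F(\one_{g(x)}g)(y)=F(\one_x)(y)$. For the inequality, take $\varphi(x):=\sgn k_F(x,y)$ in~\eqref{matrix}.
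\end{proof}

\subsection{Permutants and permutant measures}

We identify a signed measure on $\Aut(X)$ with its values on single permutations.

\begin{defn}
A set $H\subseteq\Aut(X)$ is a \emph{permutant} if $gHg^{-1}=H$ for all $g\in G$. A function $\mu\colon\Aut(X)\to\R$ is a \emph{permutant measure} if $\mu(ghg^{-1})=\mu(h)$ for all $g\in G$ and $h\in\Aut(X)$. For such a measure we put
\[
F_\mu(\varphi):=\sum_{h\in\Aut(X)}\mu(h)\,\varphi h^{-1},
\qquad
\|\mu\|:=\sum_{h\in\Aut(X)}|\mu(h)|.
\]
\end{defn}

Taking $\varphi=\one_x$ and evaluating at $y$, we get
\begin{equation}\label{kmu}
k_{F_\mu}(x,y)=\sum_{h\,:\,h(x)=y}\mu(h).
\end{equation}

The next statement is the easy direction of the theorem, and is checked as in~\cite{BBBFQ}.

\begin{prop}\label{easy}
For every permutant measure $\mu$, the map $F_\mu$ is a linear GEO with $\|F_\mu\|\le\|\mu\|$.
\end{prop}

\begin{proof}
Linearity is clear, and the bound follows from $\|\varphi h^{-1}\|_\infty=\|\varphi\|_\infty$. For $g\in G$,
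\[
F_\mu(\varphi g)=\sum_h\mu(ghg^{-1})\,\varphi\,(ghg^{-1})^{-1}g=F_\mu(\varphi)g.\qedhere
\]
\end{proof}

\begin{defn}
For an orbital $O$, we set
\[
H_O:=\{h\in\Aut(X):(x,h(x))\in O\text{ for every }x\in X\}.
\]
\end{defn}

Each $H_O$ is a permutant, because $g\in G$ takes the graph of $h$ to the graph of $ghg^{-1}$. The sets $H_O$ are pairwise disjoint, because the orbitals are.

\section{Representation of linear GEOs via permutant measures}\label{geo}

We now turn to the converse of Proposition~\ref{easy}, which is Theorem~1 of~\cite{BBBFQ}.

\begin{thm}\label{main}
Let $G$ be transitive on $X$, and let $F$ be a linear GEO. Then $F=F_\mu$ for some permutant measure $\mu$ with $\|\mu\|=\|F\|$.
\end{thm}

The proof needs one lemma.

\begin{lem}\label{key}
If $G$ is transitive on $X$, then $H_O\neq\emptyset$ for every orbital $O$.
\end{lem}

\begin{proof}
Think of $(x,y)$ as the cell in row $x$ and column $y$ of a square board. Call a subset of $O$ a \emph{matching} if no two of its cells share a row or a column, and let $m$ be the largest size of a matching. A matching of size $n$ is the graph of an element of $H_O$, so suppose that $m<n$.

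Fix $(a,b)\in O$. A matching of size $m$ misses some row and some column, and $G$ takes matchings to matchings. By transitivity, there are therefore matchings $M$ and $N$ of size $m$ such that $M$ misses row $a$ and $N$ misses column $b$. Choose them with $|M\cap N|$ as large as possible.

The $m+1$ cells of $N\cup\{(a,b)\}$ lie in different columns, so one of them, say $(x,y)$, lies in a column missed by $M$. Since $M\cup\{(x,y)\}$ is too large to be a matching, $M$ has a cell $(x,z)$ in row $x$, with $z\neq y$. Hence $x\neq a$, so $(x,y)\in N$, and therefore $(x,z)\notin N$. Replacing $(x,z)$ by $(x,y)$ in $M$ gives a matching of size $m$ that still misses row $a$ and has one more cell in common with $N$. This contradicts our choice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For each orbital $O$, let $s_O:=\sum_{(x,y)\in O}k_F(x,y)$. Define
\begin{equation}\label{formula}
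\mu(h):=
\begin{cases}
\dfrac{s_O}{n\,|H_O|} & \text{if $h\in H_O$ for an orbital $O$,}\\[2ex]
0 & \text{if $h$ belongs to no $H_O$.}
\end{cases}
\end{equation}
Since the sets $H_O$ are disjoint permutants, $\mu$ is a permutant measure. By Lemma~\ref{key}, it gives total mass $s_O/n$ to $H_O$.

The graph of a permutation in $H_O$ has $n$ cells in $O$ and none in any other orbital. Hence~\eqref{kmu} gives, for every orbital $O$,
\[
\sum_{(x,y)\in O}k_{F_\mu}(x,y)=n\sum_{h\in H_O}\mu(h)=s_O.
\]
So $k_{F_\mu}$ and $k_F$ have the same sum on each orbital. Both are constant on orbitals, by Propositions~\ref{entries} and~\ref{easy}. They are therefore equal, that is, $F=F_\mu$. The inequalities in the same two propositions now give
\[
\|\mu\|=\frac1n\sum_O|s_O|\le\frac1n\sum_{y\in X}\sum_{x\in X}|k_F(x,y)|\le\|F\|=\|F_\mu\|\le\|\mu\|,
\]
and so $\|\mu\|=\|F\|$.
\end{proof}

\begin{rem}\label{smaller}
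The proof is unchanged if each $H_O$ is replaced by any non-empty permutant contained in it. For instance, one can take the conjugates under $G$ of a single element of $H_O$. The support of $\mu$ then consists of at most one conjugation orbit per orbital.
\end{rem}

Together with Proposition~\ref{easy}, Theorem~\ref{main} gives Theorem~2 of~\cite{BBBFQ}.

\begin{thm}\label{iff}
Let $G$ be transitive on $X$. The linear GEOs are exactly the maps $F_\mu$, where $\mu$ ranges over the permutant measures.
\end{thm}

\section{Representation of linear GENEOs via permutant measures}\label{geneo}

The equality of norms yields the non-expansive version, which is Theorem~3 of~\cite{BBBFQ}.

\begin{thm}\label{main2}
Let $G$ be transitive on $X$. The linear GENEOs are exactly the maps $F_\mu$, where $\mu$ ranges over the permutant measures with $\sum_{h\in\Aut(X)}|\mu(h)|\le1$.
\end{thm}

\begin{proof}
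A linear map $F$ is non-expansive if and only if $\|F\|\le1$. Thus Theorem~\ref{main} writes every linear GENEO $F$ as $F_\mu$ with $\|\mu\|=\|F\|\le1$. Conversely, if $\|\mu\|\le1$, then $F_\mu$ is a linear GEO of norm at most $1$ by Proposition~\ref{easy}.
\end{proof}

\section{How the permutant measure can be read from the operator}\label{examples}

We apply formula~\eqref{formula} to two actions that are also considered in~\cite{BBBFQ}.

\begin{ex}
Let $G=\Aut(X)$, with $n\ge2$. The orbitals are the diagonal and its complement. The corresponding permutants are $\{\id_X\}$ and the set $D$ of permutations without fixed points. If $k_F$ equals $\alpha$ on the diagonal and $\beta$ elsewhere, then
\[
\mu(\id_X)=\alpha,\qquad \mu(h)=\frac{(n-1)\beta}{|D|}\quad\text{for }h\in D,
\]
and $\mu$ vanishes on all other permutations. For $n=4$ we have $|D|=9$, so each element of $D$ has weight $\beta/3$. This is the measure obtained in~\cite{BBBFQ} by decomposing the matrix and then averaging.
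\end{ex}

\begin{ex}
Let $X=\{-1,1\}^3$ be the vertex set of a cube, and let $G$ be its group of $24$ rotations. This group is transitive, preserves distances and contains the cyclic shifts of the coordinates, which fix $(1,1,1)$. Hence the orbitals are $O_0,\dots,O_3$, where $O_j$ consists of the pairs that differ in exactly $j$ coordinates.

For $S\subseteq\{1,2,3\}$, let $h_S$ change the signs of the coordinates in $S$. The elements of $G$ are signed permutation matrices, so $K_j:=\{h_S:|S|=j\}$ is a permutant. It is contained in $H_{O_j}$, and $|O_j|=8|K_j|$. If $\beta_j$ is the value of $k_F$ on $O_j$, then Remark~\ref{smaller} gives
\[
F(\varphi)=\sum_{S\subseteq\{1,2,3\}}\beta_{|S|}\,\varphi h_S^{-1},
\qquad
\|F\|=|\beta_0|+3|\beta_1|+3|\beta_2|+|\beta_3|.
\]
The same eight permutations thus represent every linear GEO for this action.
\end{ex}

\section{Discussion}\label{discussion}

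We have derived the representation theorem from one formula and one exchange argument, with transitivity used only in Lemma~\ref{key}. The formula also says slightly more than the theorem. It involves no choices and is linear in $F$, so it defines a linear isometry from the space of linear GEOs into the space of permutant measures, which is a right inverse of $\mu\mapsto F_\mu$.

The combinatorial content of Lemma~\ref{key} cannot be avoided, since the lemma follows at once from Theorem~\ref{main}. Indeed, let $F$ be the linear map for which $k_F$ is the indicator function of an orbital $O$. By transitivity, all columns contain the same number $d>0$ of cells of $O$. By~\eqref{matrix}, $F$ is a GEO of norm $d$ that multiplies constant functions by $d$. Any measure as in Theorem~\ref{main} then satisfies $\sum_h\mu(h)=d=\sum_h|\mu(h)|$, so it is non-negative and not zero. By~\eqref{kmu}, every permutation in its support belongs to $H_O$. Any proof of the theorem must therefore account for one permutation inside each orbital, and formula~\eqref{formula} shows that this is enough.

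\end{document}
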